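# Causal Imitation Learning with Optimal Horizon Dependence under Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Imitation Learning (IL) when the expert has private information and all actions are perturbed by temporally correlated noise. Shao, Kleine Buening and Kwiatkowska (2025) bound the imitation gap over horizon $T$ by $T^2(c\varepsilon\nu+2\delta)$, where $\varepsilon$ is the error in a Conditional Moment Restriction (CMR), $\nu$ is its ill-posedness and $\delta$ measures the private information. We show that this bound can fail under its stated hypotheses, and that for jointly smooth noise it holds in the stronger form $cT^{3/2}\varepsilon\nu$. We then go below $T^{3/2}$. For stationary Gaussian action noise with an unknown, non-degenerate spectrum, a randomised imitator reduces the cost of the CMR error to $\tilde O(T\sqrt{\varepsilon\nu})$. For such noise, $N$ demonstrations, a finite class $\Pi$ containing the expert and $\nu\ge2$, we determine the minimax gap up to logarithms. It is $T\min\{1,\sqrt T\nu\beta,\sqrt{\nu\beta}\}$ with $\beta=\sqrt{\log|\Pi|/N}$.

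## 1 Introduction

Imitation Learning (IL) builds a policy from recorded expert behaviour, and a basic question is how its errors grow with the horizon $T$. Without confounding, log-loss behaviour cloning has a gap linear in $T$ (Foster et al., 2024). Correlated action noise obstructs this result. The demonstrations show the sum of the expert's command and a partly predictable disturbance, and an imitator that copies the sum receives the disturbance a second time when deployed.

Swamy et al. (2022a) separate the two by using past states as instruments. Shao et al. (2025) extend the approach to experts with private information. Their main theorem states that a policy $\hat\pi_h$ with CMR error $\varepsilon$ satisfies
$$J(\pi_E)-J(\hat\pi_h)\le T^2(c\varepsilon\nu+2\delta).\tag{1}$$
Here $\nu$ is the ill-posedness, $c$ is the total variation (TV) stability constant of one noise variable, and $\delta$ bounds the TV distance between the expert's private variable and its conditional mean given the history.

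We determine the correct horizon dependence. Our contributions are the following.

- We show that (1) needs a stronger hypothesis. For moving-average Gaussian noise the worst-case gap has order $T^{5/2}\varepsilon\nu$, and with noise horizon $k$ it can reach $T^{k+1/2}\varepsilon\nu$ (Proposition 4.2).
- For jointly smooth noise, which need not be Gaussian or stationary, we improve (1) to $cT^{3/2}\varepsilon\nu$, with no $\delta$ term (Theorem 4.4).
- For stationary Gaussian noise with an unknown, non-degenerate spectrum, we give an offline algorithm, NC-IL, for which the CMR error costs only $\tilde O(T\sqrt{\varepsilon\nu})$ (Theorem 4.5).
- We derive a finite-sample rate and a matching lower bound for all algorithms (Corollary 4.6 and Theorem 4.7).

### 1.1 Related Works

**Causal Imitation Learning.** The closest results are (1), which also appears in Shao (2026), and its case $\delta=0$, Theorem 5.1 of Swamy et al. (2022a). Swamy et al. (2022b) study hidden contexts, and Zeng et al. (2025) study how to identify valid instruments. Bo and Ghassami (2026) and Tagor et al. (2026) treat other confounding structures. We know of no earlier sub-quadratic bound or minimax rate for imitation under unknown correlated action noise.

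**Horizon Dependence.** Foster et al. (2024) analyse cloning through the Hellinger distance between trajectory laws, and Rohatgi et al. (2025) handle misspecification with the $\rho$-estimator. We use both ideas. They suffice when the noise law is known, and our lower bound shows that their rate is unattainable when it is not. Maran et al. (2023) consider independent action noise, and Sriraman et al. (2026) consider corrupted expert actions.

**Recursive Estimation.** Our imitator runs a recursive prediction-error update (Ljung and Söderström, 1983), as self-tuning regulators do (Åström and Wittenmark, 1973). It draws on the independence of recursive residuals (Brown et al., 1975) and on the use of randomisation to undo the effect of estimation (Durbin, 1961).

## 2 Preliminaries: Distances, Estimators and Moving Averages

We write $|\cdot|$ for the Euclidean or Frobenius norm and $|x|_A^2=x^\top Ax$. The Hellinger distance $H(P,Q)=\|\sqrt{dP}-\sqrt{dQ}\|_{L^2}$ satisfies $\mathrm{TV}\le H\le\sqrt{\mathrm{KL}}$. We use three known results.

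**Fact 2.1** ($\rho$-estimator; Baraud et al., 2017; Baraud and Birgé, 2018). Let $\mathcal P$ be a finite set of distributions and $\zeta\le1/2$. Given $N$ independent draws from any $P$, there is an estimator $\hat P\in\mathcal P$ such that, with probability at least $1-\zeta$,
$$H^2(P,\hat P)\le C\Big(\min_{P'\in\mathcal P}H^2(P,P')+\frac{\log(|\mathcal P|/\zeta)}N\Big).$$
The constant is universal, and the estimator uses only likelihood ratios between members of $\mathcal P$ at the data.

**Fact 2.2** (Devroye et al., 2018, Theorem 1.1). For positive definite $\Sigma_1,\Sigma_2$,
$$\mathrm{TV}\big(\mathcal N(0,\Sigma_1),\mathcal N(0,\Sigma_2)\big)\ge\tfrac1{100}\min\big\{1,|\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}-I|\big\}.$$

**Fact 2.3** (Fejér–Riesz factorisation; see Hannan, 1970). Consider a centred stationary Gaussian process in $\mathbb R^d$ whose autocovariances vanish from lag $k$ on and whose spectral density is everywhere positive definite. It has a unique representation
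$$u_t=\xi_t+\sum_{j=1}^{k-1}\Theta_j\xi_{t-j},\qquad \xi_t\ \text{i.i.d. }\mathcal N(0,\Lambda),\tag{2}$$
with $\Lambda\succ0$ and $\Theta(z)=I+\sum_j\Theta_jz^j$ invertible for $|z|\le1$. For $d=1$, a representation with no zeros in $|z|<1$ exists even if the spectral density has zeros.

## 3 The Causal Imitation Learning Framework

**MDPs with Hidden Confounders.** We use the model of Shao et al. (2025). At time $t\le T$ there is a state $s_t$, a variable $u^o_t$ seen only by the expert, and centred noise $u_t\in\mathbb R^d$ (their $u_t^\varepsilon$) that no agent sees before acting. The demonstrated action is
$$a_t=\pi_E(s_t,u^o_t)+u_t.$$
Rewards $r(s_t,a_t,u^o_t)\in[0,1]$ are unobserved, and $J$ is their expected sum. The noise has *horizon* $k$ if values at least $k$ steps apart are independent.

Write $U=(u_1,\dots,u_T)$. Let $W$ collect the randomness of the environment, including any part of the noise that enters the transitions directly. Thus $(s_t,u_t^o)$ is a function of $(W,a_1,\dots,a_{t-1})$, and the law of $(W,U)$ does not depend on the policy.

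**Causal Imitation Learning.** An imitator chooses a command from the history $h_t=(s_1,a_1,\dots,s_t)$ and, possibly, a private seed drawn at the start of the episode. As in the earlier analyses, $u_t$ is added to its command, and the history records the executed action. Let $P_\pi$ be the law of $(W,a_1,\dots,a_T)$ under $\pi$, and let $P_E=P_{\pi_E}$. For all rewards at once,
$$J(\pi_E)-J(\pi)\le T\cdot\mathrm{TV}(P_E,P_\pi).\tag{3}$$

Let $\Pi$ be a class of deterministic history-dependent policies, and put $\|f\|_2^2=\frac1T\sum_t\mathbb E_{\pi_E}|f_t|^2$. The *CMR error* of $\pi$ is
$$\varepsilon(\pi)=\big\|\mathbb E[a_t-\pi(h_t)\mid h_{t-k}]\big\|_2,$$
where $h_{t-k}$ is empty for $t\le k$. The *ill-posedness* $\nu(\Pi,k)$ is the least $\nu$ such that
$$\|\pi_E-\pi\|_2\le\nu\,\varepsilon(\pi)\quad\text{for all }\pi\in\Pi.\tag{4}$$
We take it to be finite.

**Example 3.1.** A pilot flies in wind $u_t=\xi_t\pm\eta\xi_{t-1}$ and steers against its predictable part. The recorded actions are independent and have the same law for either sign. Copying the wrong pilot produces a correlation of about $2\eta$, which becomes visible after about $\eta^{-2}$ steps.

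Our linear-horizon results use the next assumption. Theorem 4.4 does not.

**Assumption 3.2** (Unknown Gaussian Noise). The noise is independent of $W$, stationary and Gaussian, with horizon $k\ge2$, and $T\ge4k$. Its autocovariances $R_j=\mathbb E\,u_{t+j}u_t^\top$ satisfy
$$\lambda I\preceq\sum_jR_je^{-ij\omega}\preceq\lambda^{-1}I\quad\text{for all }\omega.$$
The learner knows $k$ and $\lambda>0$, but neither the $R_j$ nor the transitions.

We index such laws by $\vartheta=(\theta,\Lambda)$, where $\theta\in\mathbb R^p$, $p=(k-1)d^2$, lists the matrices $\Theta_j$ in (2). Let $\mathcal K$ be the set of admissible $\vartheta$. Write $Q_\vartheta$ for the law of $U$, $q_\vartheta$ for its density, and $P_{\pi,\vartheta}$ for $P_\pi$ under that noise.

## 4 Causal IL as a Noise Conversion Problem

One can fit a policy and a noise law jointly so that $P_{\hat\pi,\hat\vartheta}$ is close to $P_E$ at almost no cost in $T$. By Example 3.1, the two components may nevertheless be wrong in ways that cancel. Deploying $\hat\pi$ in the true noise destroys the cancellation.

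We therefore use the instrument only to locate the noise parameter to some accuracy $\eta$. At deployment, the imitator adds a correction that makes the true noise behave like the fitted noise. This is possible because it can recover past noise by subtracting its own commands from the recorded actions.

**Derivation of the Converter.** For motivation, suppose that $u_t=\theta+\xi_t$ with standard white $\xi$ and an unknown mean $\theta$. Subtract from $u_t$ the average of the past values together with $n$ simulated ones. If the simulated values had mean $\theta$, the residuals would be independent with variances $1+1/(n+t-1)$. Their joint law would be within $O(n^{-1/2})$ of white noise for every $T$. Simulating with a mean that is wrong by $\eta$ adds $O(\eta\sqrt n)$, so $n=1/\eta$ gives total error $O(\sqrt\eta)$.

We now give the construction for (2). For a sequence $e$ with $e_t=0$ for $t\le0$, define $Z_t\in\mathbb R^{d\times p}$ by $Z_t\theta=\sum_j\Theta_je_{t-j}$ for all $\theta$. Expand $\Theta(z)^{-1}=\sum_iF_i(\theta)z^i$ and put
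$$(\mathsf F_\theta x)_t=\sum_{i=0}^{t-1}F_i(\theta)x_{t-i}.$$
This filter inverts the map $e\mapsto e+Z\theta$. Given $\hat\vartheta=(\hat\theta,\hat\Lambda)$ and $n\ge1$, set
$$\hat\Psi=\mathsf F_{\hat\theta}Z,\qquad K_t=\Gamma^{-1}\hat\Psi_t^\top\hat\Lambda^{-1},\qquad\gamma_t=\frac1{n+t}.$$
Here $\Gamma=\lim_t\mathbb E[\hat\Psi_t^\top\hat\Lambda^{-1}\hat\Psi_t]$ is computed for i.i.d. $e_t\sim\mathcal N(0,\hat\Lambda)$.

The *converter* draws a seed $\phi\sim\mathcal N(0,\Gamma^{-1}/n)$, sets $m_1=0$, and iterates
$$b_t=-Z_t(\phi+m_t),\qquad e_t=u_t+b_t-Z_t\hat\theta,\qquad m_{t+1}=m_t+\gamma_tK_te_t.\tag{5}$$
The correction $b_t$ depends only on $\phi$ and $u_1,\dots,u_{t-1}$.

**Lemma 4.1.** Let $\vartheta,\hat\vartheta\in\mathcal K$ with $|\vartheta-\hat\vartheta|\le\eta$, and let $U\sim Q_\vartheta$. For a constant $C=C(d,k,\lambda)$,
$$\mathrm{TV}\big(\mathrm{Law}(U+b),\,Q_{(\hat\theta,\Lambda)}\big)\le C\big(n^{-1/2}+\eta\sqrt{n+\log T}\big).$$

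The innovation covariance remains the true $\Lambda$. This causes no difficulty, because the demonstrations identify $\Lambda$ without an instrument.

### 4.1 An Algorithm for Causal IL

Fix a minimal $(NT)^{-1/2}$-net of $\mathcal K$ and a sufficiently large constant $C_1=C_1(d,k,\lambda)$.

> **Algorithm 1: Noise Conversion for Causal Imitation Learning (NC-IL)**
>
> **Input:** a CMR solution $\hat\pi_h$, a finite set $\Pi_0$ of deterministic history-dependent policies, $N$ fresh demonstrations, and parameters $\eta,\zeta$.
>
> 1. If $\eta\le1/T$, return $\hat\pi_h$.
> 2. Split half of the data into $\lceil8\log(2/\zeta)\rceil$ equal groups. In each, compute the empirical autocovariances of $a_t-\hat\pi_h(h_t)$ at lags below $k$. Take entrywise medians.
> 3. Let $\mathcal G$ be the set of net points whose autocovariances are within $C_1\eta$ of these medians. If it is empty, return $\hat\pi_h$.
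> 4. On the other half, select $(\hat\pi,\hat\vartheta)\in\Pi_0\times\mathcal G$ with the $\rho$-estimator, using the likelihoods $q_\vartheta\big((a_t-\pi(h_t))_{t\le T}\big)$.
> 5. Return the imitator with commands $\hat\pi(h_t)+b_t$, where $b$ follows (5) with $n=\lceil1/\eta\rceil$.

The transitions cancel from the likelihood ratios in line 4. The algorithm needs no simulator, expert queries or trial episodes.

### 4.2 Theoretical Analysis

Three things determine the gap:

1. how far a small change of commands moves the law of the whole noise sequence;
2. how well the instrument separates the policy from the noise;
3. how much of the expert's behaviour no history can predict.

We treat them in turn, with proofs in Appendix B.

Bound (1) addresses the first by assuming that each $u_t$ is *$c$-TV stable*, meaning $\mathrm{TV}(u_t+x,u_t+x')\le c|x-x'|$. A standard normal variable qualifies with $c=1/2$. This condition is too weak.

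**Proposition 4.2.** Let the noise be scalar and Gaussian with horizon $k$, and let $T\ge2$. Let $\lambda_m>0$ be the least eigenvalue of the covariance of $(u_1,\dots,u_m)$.

(a) For every $\varepsilon>0$ there are an MDP with $u^o_t=0$ and constant $W$, a convex compact class with $\nu(\Pi,k)=1$, and $\hat\pi_h\in\Pi$ with CMR error $\varepsilon$, such that
$$J(\pi_E)-J(\hat\pi_h)\ge\frac T6\min\Big\{1,\ \varepsilon\sqrt{T/\lambda_{\lfloor T/2\rfloor}}\Big\}.$$

(b) If the noise is stationary with unit variance, then $\lambda_m\ge(2m)^{-2(k-1)}$. The normalised $(k-1)$-th difference of white noise attains this order in $m$. For $u_t=k^{-1/2}(\xi_t+\dots+\xi_{t-k+1})$ with $k\ge2$, the eigenvalue $\lambda_m$ has order $m^{-2}$.

Up to scale, the last law is the one in the experiments of Shao et al. (2025). With $\varepsilon=T^{-3/2}$ it gives a gap of order $T$, whereas (1) claims at most $\sqrt T/2$. So the hypothesis has to constrain the joint law of the noise.

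**Definition 4.3** ($c$-Smoothness). The noise is *$c$-smooth* if, given $W$, the vector $U$ has a positive $C^2$ density $q_W$ with $-\nabla^2\log q_W\preceq4c^2I$.

Gaussian noise independent of $W$ is $c$-smooth with $c=1/(2\sqrt{\lambda_T})$. Independent logistic or Student noise is also smooth. A broader example is $U=V+\sigma G$, where $G$ is standard white noise independent of $(W,V)$. In that case
$$-\nabla^2\log q_W=\sigma^{-2}I-\sigma^{-4}\mathrm{Cov}(V\mid U,W),$$
so $c=1/(2\sigma)$. The process $V$ may have any law and may act directly on the states.

**Theorem 4.4** (Imitation Gap of a CMR Solution). If the noise is $c$-smooth and $\hat\pi_h\in\Pi$ has CMR error $\varepsilon$, then
$$J(\pi_E)-J(\hat\pi_h)\le c\,T^{3/2}\,\varepsilon\,\nu(\Pi,k).$$

No $\delta$ is needed, since (4) already accounts for the expert's private information. By Proposition 4.2, the theorem is sharp in $T$ until it reaches the trivial bound $T$. The orders are $T^{3/2}$ for white noise, $T^{5/2}$ for the equally weighted moving average, and $T^{k+1/2}$ for the worst stationary Gaussian noise of horizon $k$.

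Our main result shows that NC-IL does better than the CMR solution it starts from.

**Theorem 4.5** (Imitation Gap of NC-IL). Let Assumption 3.2 hold, let $\hat\pi_h\in\Pi$ have CMR error $\varepsilon$, and let $\zeta\le1/2$. Put $\alpha=\min_{\pi\in\Pi_0}\|\pi_E-\pi\|_2$, and run NC-IL with any
$$\eta\ge\varepsilon\,\nu(\Pi,k)+\frac{\log(|\Pi_0|NT/\zeta)}N.$$
With probability at least $1-\zeta$, its output $\pi_{\rm NC}$ satisfies, for all rewards at once,
$$J(\pi_E)-J(\pi_{\rm NC})\le C\,T\min\Big\{\sqrt T\,\eta,\ \sqrt\eta+\eta\sqrt{\log T}\Big\}+C\,T^{3/2}\alpha,$$
where $C=C(d,k,\lambda)$.

The last term contains the expert's private information and is not multiplied by the ill-posedness. It is zero when the expert's command is a function of the history that belongs to $\Pi_0$. For an infinite class, take $\Pi_0$ to be a net of $\Pi$.

To obtain a rate in $N$, let $\Pi$ be finite. Let $\mathcal M(\Pi,\nu)$ be the set of problems that satisfy Assumption 3.2 and
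$$\pi_E\in\Pi,\qquad\nu(\Pi,k)\le\nu,\qquad\mathbb E_{\pi_E}\big[|\pi(h_t)-\pi_E(h_t)|^2\mid h_{t-k}\big]\le B\quad\text{for all }\pi\in\Pi,\ t\le T.$$
Here $B$ is a fixed constant. The last condition holds for bounded policies.

**Corollary 4.6.** Let $\nu\ge1$, $\zeta\le1/2$ and $\beta=\sqrt{\log(|\Pi|NT/\zeta)/N}$. There is an algorithm using $N$ demonstrations whose gap on every problem in $\mathcal M(\Pi,\nu)$ is, with probability at least $1-\zeta$, at most
$$C(d,k,\lambda,B)\;T\sqrt{\log T}\;\min\big\{1,\ \sqrt T\,\nu\beta,\ \sqrt{\nu\beta}\big\}.$$

A fixed small gap per step therefore needs only $\tilde O(\nu^2\log|\Pi|)$ demonstrations. With $\varepsilon$ of order $N^{-1/2}$, bound (1) would require order $\nu^2T^2$. Both regimes of the new rate are necessary.

**Theorem 4.7** (Minimax Lower Bound). Let $d=1$, $k\ge2$, $T\ge4k$, $\lambda\le1/2$, $B\ge2$, $\nu\ge2$, $M\ge2$ and $N\ge1$. Put $\beta_0=\sqrt{(\log M)/N}$. There is a class with $|\Pi|\le M$ such that every algorithm, on some problem in $\mathcal M(\Pi,\nu)$, has with probability at least $0.3$ a gap of at least
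$$c_0\,T\min\big\{1,\ \sqrt T\,\nu\beta_0,\ \sqrt{\nu\beta_0}\big\}.$$
The constant $c_0>0$ is universal. The algorithm may know the transitions and return any randomised history-dependent imitator.

**Remark 4.8.** Two further features of Theorem 4.5 are necessary. First, for deterministic imitators the worst gap over rewards is at least of order $T\min\{1,\sqrt T\nu\beta_0\}$, so the seed is essential. Second, there are problems on which every imitator loses order $\min\{T,T^{3/2}\alpha\}$, even with unlimited data.

## 5 Discussion

For a policy that solves the CMR, the horizon dependence is governed by the joint law of the noise, and it is $T^{3/2}$ for smooth noise. Under Assumption 3.2, an imitator that also reshapes the noise makes the cost of learning linear in $T$, up to logarithms. The price of not knowing the noise law is then a rate of $N^{-1/4}$ in place of $N^{-1/2}$ at long horizons.

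**Limitations.** Smoothness is a stronger hypothesis than TV stability, although Proposition 4.2 shows that some strengthening is unavoidable. The linear bound requires Gaussian noise that acts only through the actions and whose spectrum has no zeros. It also requires an upper bound on $\varepsilon\nu$. We have not optimised the dependence on $d$, $k$ and $\lambda$. Line 4 of the algorithm searches over all candidates, and we report no experiments.

**Future Works.** The minimax rate remains open for unknown noise with spectral zeros and for non-Gaussian innovations.

## References

- Åström, K. J. and Wittenmark, B. (1973). On self tuning regulators. *Automatica*, 9.
- Baraud, Y. and Birgé, L. (2018). Rho-estimators revisited: general theory and applications. *Annals of Statistics*, 46.
- Baraud, Y., Birgé, L. and Sart, M. (2017). A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae*, 207.
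- Bo, S. and Ghassami, A. (2026). Causal imitation learning under measurement error and distribution shift. arXiv:2601.22206.
- Brown, R. L., Durbin, J. and Evans, J. M. (1975). Techniques for testing the constancy of regression relationships over time. *JRSS B*, 37.
- Devroye, L., Mehrabian, A. and Reddad, T. (2018). The total variation distance between high-dimensional Gaussians. arXiv:1810.08693.
- Durbin, J. (1961). Some methods of constructing exact tests. *Biometrika*, 48.
- Foster, D. J., Block, A. and Misra, D. (2024). Is behavior cloning all you need? Understanding horizon in imitation learning. arXiv:2407.15007.
- Hannan, E. J. (1970). *Multiple Time Series*. Wiley.
- Ljung, L. and Söderström, T. (1983). *Theory and Practice of Recursive Identification*. MIT Press.
- Maran, D., Metelli, A. M. and Restelli, M. (2023). Tight performance guarantees of imitator policies with continuous actions. *AAAI*.
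- Ozarow, L. H. and Wyner, A. D. (1984). Wire-tap channel II. *AT&T Bell Laboratories Technical Journal*, 63.
- Parter, S. V. (1961). On the extreme eigenvalues of Toeplitz matrices. *Transactions of the AMS*, 100.
- Rajaraman, N., Yang, L. F., Jiao, J. and Ramchandran, K. (2020). Toward the fundamental limits of imitation learning. *NeurIPS*.
- Rohatgi, D., Block, A., Huang, A., Krishnamurthy, A. and Foster, D. J. (2025). Computational-statistical tradeoffs at the next-token prediction barrier. arXiv:2502.12465.
- Shao, D. (2026). Learning optimal and sample-efficient decision policies with guarantees. arXiv:2602.17978.
- Shao, D., Kleine Buening, T. and Kwiatkowska, M. (2025). Causal imitation learning under expert-observable and expert-unobservable confounding. arXiv:2502.07656.
- Sriraman, V., Liu, P., Hsu, D. and Block, A. (2026). Behavior cloning is not all you need: the optimality of on-policy distillation for noisy expert feedback. arXiv:2606.30923.
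- Swamy, G., Choudhury, S., Bagnell, J. A. and Wu, Z. S. (2022a). Causal imitation learning under temporally correlated noise. *ICML*.
- Swamy, G., Choudhury, S., Bagnell, J. A. and Wu, Z. S. (2022b). Sequence model imitation learning with unobserved contexts. arXiv:2208.02225.
- Tagor, E., Li, M. and Bareinboim, E. (2026). Scalable causal imitation learning. arXiv:2607.17003.
- Zeng, Y. et al. (2025). Confounded causal imitation learning with instrumental variables. arXiv:2507.17309.

## A Relating Our Results to the Earlier Bounds

### A.1 Temporally Correlated Noise

The proof of (1) applies the TV stability of $u_t$ inside a $Q$-function. This treats $u_t$ as independent of the history and of the later noise, and Proposition 4.2 shows that the step cannot be justified in general. For $k=2$, the same example contradicts Theorem 5.1 of Swamy et al. (2022a), whose noise is a sum of two consecutive disturbances.

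### A.2 Noise Acting Directly on States

Definition 4.3 must condition on $W$. Take white noise, $\pi_E=0$ and $\hat\pi_h=\varepsilon$. Let $s_t=a_1-u_1$ for $t\ge2$, with reward $\mathbb 1\{s_t=0\}$. The gap is $T-1$ for every $\varepsilon>0$, although the class of constant policies has $\nu=1$.

## B Proofs of Main Results

Under Assumption 3.2, $C<\infty$ and $\kappa\in(0,1)$ denote constants that depend only on $(d,k,\lambda)$. The value of $C$ may change between lines.

### B.1 Properties of the Noise Model

Consider the map $\vartheta\mapsto(R_0,\dots,R_{k-1})$ on the open set of parameters allowed in Fact 2.3. It is smooth and injective, between spaces of equal dimension. Differentiating the spectral density $f=\Theta\Lambda\Theta^*$ gives
$$\Theta^{-1}\dot f\,(\Theta^*)^{-1}=\Theta^{-1}\dot\Theta\Lambda+\dot\Lambda+(\Theta^{-1}\dot\Theta\Lambda)^*.$$
The three terms contain only positive, zero and negative powers of $z$, respectively. So $\dot f=0$ forces $\dot\Theta=0$ and $\dot\Lambda=0$, and the map is a diffeomorphism onto its image.

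The autocovariances allowed by Assumption 3.2 form a compact convex subset of that image. Hence $\mathcal K$ is compact and the map is bi-Lipschitz on it. We need four consequences.

**Nets and distances.** The net in Section 4.1 has log-cardinality at most $C\log(NT)$. The covariance of $U$ is banded, with spectrum in $[\lambda,1/\lambda]$, so the Gaussian KL formula gives
$$H(Q_\vartheta,Q_{\vartheta'})\le C\sqrt T\,|\vartheta-\vartheta'|\qquad(\vartheta,\vartheta'\in\mathcal K).\tag{6}$$

**Filters.** By compactness, $\Theta(z)^{-1}$ is uniformly bounded on a disc of radius greater than one. Cauchy's estimates and the identity $\Theta^{-1}-\hat\Theta^{-1}=\Theta^{-1}(\hat\Theta-\Theta)\hat\Theta^{-1}$ yield
$$|F_i(\theta)|\le C\kappa^i,\qquad|F_i(\theta)-F_i(\hat\theta)|\le C\kappa^i|\theta-\hat\theta|.\tag{7}$$
Since $\hat\Theta$ and its inverse are bounded on the unit circle, Parseval's identity also gives $C^{-1}I\preceq\Gamma\preceq CI$.

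**Initial conditions.** Under (2), $\mathsf F_\theta U=\xi+\tau(\theta)$. Here $\tau(\theta)$ is $\mathsf F_\theta$ applied to the sequence $\sum_{j\ge t}\Theta_j\xi_{t-j}$, which vanishes for $t\ge k$. So $\tau(\theta)$ is linear in $\xi^-=(\xi_{2-k},\dots,\xi_0)$, and
$$|\tau_t(\theta)|\le C\kappa^t|\xi^-|,\qquad|\tau_t(\theta)-\tau_t(\hat\theta)|\le C\kappa^t|\theta-\hat\theta||\xi^-|.\tag{8}$$

**Prediction errors.** Let $v_t(\vartheta)=\mathrm{Cov}(u_t\mid u_1,\dots,u_{t-1})$. The variable $\xi_t$ is independent of the past, and $(\mathsf F_\theta U)_t$ is the error of one linear predictor of $u_t$. Hence $\Lambda\preceq v_t\preceq\Lambda+\mathrm{Cov}(\tau_t)$, and
$$|v_t(\vartheta)-\Lambda|\le C\kappa^t.\tag{9}$$

### B.2 Proof of Lemma 4.1

We may assume that $\eta$ is below a small constant, since the claim is otherwise trivial. We compare two joint laws of $(\xi^-,e,w)$.

**The actual law.** Put $w=\theta-\hat\theta-\phi$. By (5), $e_t+Z_t\theta=u_t+Z_t(w-m_t)$. Applying $\mathsf F_\theta$ gives
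$$e_t=\xi_t+\tau_t(\theta)+\mu_t,\qquad\mu_t=\sum_{i=0}^{t-1}F_i(\theta)Z_{t-i}(w-m_{t-i}).$$
The quantities $Z_t,K_t,m_t$ are functions of $e_{<t}$ alone. So under the actual law $\mathbb A$, the variable $w\sim\mathcal N(\theta-\hat\theta,\Gamma^{-1}/n)$ is independent of $\xi^-$, and
$$e_t\mid(\xi^-,w,e_{<t})\sim\mathcal N(\tau_t(\theta)+\mu_t,\Lambda).$$

**The reference law.** By (7), $K_s=\sum_{i=1}^{s-1}L_i(e_{s-i})$ for fixed linear maps $L_i$ of norm at most $C\kappa^i$. Define
$$S=\sum_{i\ge1}\mathbb E\,L_i(\xi_1)\Lambda L_i(\xi_1)^\top.$$
This is a polynomial in $\Lambda$ with bounded coefficients, and it equals $\Gamma^{-1}$ at $\Lambda=\hat\Lambda$. Hence $|S-\Gamma^{-1}|\le C\eta$ and $S\succeq C^{-1}I$.

Under the reference law $\mathbb B$, let all $\xi_t$ be i.i.d. $\mathcal N(0,\Lambda)$ and set
$$e=\xi+\tau(\hat\theta),\qquad w=m_{T+1}+g,$$
with $g\sim\mathcal N(0,\gamma_TS)$ independent of $\xi$.

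The sequence $e+Z\hat\theta$ equals $U+b$ under $\mathbb A$ and has law $Q_{(\hat\theta,\Lambda)}$ under $\mathbb B$. It therefore suffices to prove
$$\mathrm{KL}(\mathbb B\,\|\,\mathbb A)\le C\big(n^{-1}+n\eta^2+\eta^2\log T\big).\tag{10}$$

All expectations below are under $\mathbb B$, and $\mathcal F_t=\sigma(\xi_s:s\le t)$. Put $y_t=\mu_t+\tau_t(\theta)-\tau_t(\hat\theta)$. Dividing the Gaussian densities gives $\mathrm{KL}(\mathbb B\|\mathbb A)=I_1+I_2$, where
$$I_1=\sum_t\mathbb E\Big[\tfrac12|y_t|^2_{\Lambda^{-1}}-\xi_t^\top\Lambda^{-1}y_t\Big],$$
$$I_2=\frac p2\log\Big(1+\frac Tn\Big)-\frac12\log\det(\Gamma S)-\frac p2+\frac n2\,\mathbb E|w-\theta+\hat\theta|_\Gamma^2.$$
We will show that $I_1$ cancels the first term of $I_2$.

**Step 1: decomposition.** Let $\Psi=\mathsf F_\theta Z$. The variables $e_t,Z_t,K_t,\Psi_t$ are Gaussian, and their moments of any fixed order are at most $C$. Write $w-m_t=X_t+D_t$, where
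$$X_t=g+\sum_{s=t}^T\gamma_sK_s\xi_s,\qquad D_t=\sum_{s=t}^T\gamma_sK_s\tau_s(\hat\theta).$$
Then $\mathbb E[X_t\mid\mathcal F_{t-1}]=0$ and $\|D_t\|_{L^4}\le C\kappa^t/n$. Moreover $y_t=\Psi_tX_t+\Psi_tD_t+\varrho_t$, with
$$\varrho_t=\tau_t(\theta)-\tau_t(\hat\theta)+\sum_{i=1}^{t-1}F_i(\theta)Z_{t-i}(m_t-m_{t-i}).$$
This remainder is $\mathcal F_{t-1}$-measurable. We have $\|m_t-m_{t-i}\|_{L^4}\le Ci\gamma_{t-i}\le Ci(1+i)\gamma_t$. So (7) and (8) give $\|\varrho_t\|_{L^2}\le C(\gamma_t+\eta\kappa^t)$.

**Step 2: second moments.** Fix $s\ge t$. The part $\sum_{i\le s-t}L_i(\xi_{s-i})$ of $K_s$ is centred and independent of $\mathcal F_{t-1}$. The rest is $\mathcal F_{t-1}$-measurable, with $L^4$ norm at most $C(\kappa^{s-t}+s\kappa^s)$. Therefore
$$\big\|\mathbb E[K_s\Lambda K_s^\top\mid\mathcal F_{t-1}]-S\big\|_{L^2}\le C\kappa^{s-t}.\tag{11}$$
The summands of $X_t$ are conditionally orthogonal. Telescoping gives $\gamma_t\le\gamma_T+\sum_{s=t}^T\gamma_s^2\le\gamma_{t-1}$. Hence
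$$\big\|\mathbb E[X_tX_t^\top\mid\mathcal F_{t-1}]-\gamma_tS\big\|_{L^2}\le C\gamma_t^2.\tag{12}$$
In particular, $\|\Psi_tX_t\|_{L^2}\le C$.

**Step 3: the term $I_1$.** By Cauchy–Schwarz, removing $\Psi_tD_t$ from every $y_t$ changes $I_1$ by at most $C/n$. The remainder $\varrho_t$ is orthogonal to both $\xi_t$ and $\Psi_tX_t$, so it contributes at most $C(1/n+\eta^2)$ in total.

For the remaining part, $\mathbb E\,\xi_t^\top\Lambda^{-1}\Psi_tX_t=\gamma_t\mathbb E\operatorname{tr}(\Psi_tK_t)$. Together with (12) and $\sum_t\gamma_t^2\le1/n$, this gives
$$I_1\le\sum_t\frac{\gamma_t}2\,\mathbb E\Big[\operatorname{tr}(\Lambda^{-1}\Psi_tS\Psi_t^\top)-2\operatorname{tr}(\Psi_tK_t)\Big]+C(n^{-1}+\eta^2).$$
Completing the square, the bracket equals
$$\big|\Lambda^{-1/2}(\Psi_tS-\Lambda K_t^\top)S^{-1/2}\big|^2-\operatorname{tr}(S^{-1}K_t\Lambda K_t^\top).$$

We have $\Lambda K_t^\top=\Lambda\hat\Lambda^{-1}\hat\Psi_t\Gamma^{-1}$. Each of $\|\Psi_t-\hat\Psi_t\|_{L^2}$, $|S-\Gamma^{-1}|$ and $|\Lambda-\hat\Lambda|$ is at most $C\eta$. So the square has expectation at most $C\eta^2$. By (11), conditioned on $\mathcal F_0$, the trace has expectation $p+O(\kappa^t)$. Since $|\sum_t\gamma_t-\log(1+T/n)|\le1/n$, we obtain
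$$I_1\le-\frac p2\log\Big(1+\frac Tn\Big)+C(n^{-1}+\eta^2\log T).$$

**Step 4: the term $I_2$.** Here $w=X_1+D_1$, and (12) gives $n\mathbb E|X_1|^2_\Gamma\le\operatorname{tr}(\Gamma S)+C/n$.

The variable $K_s\tau_s(\hat\theta)$ is $\mathcal F_{s-1}$-measurable, and $\|\mathbb E[X_1\mid\mathcal F_{s-1}]\|_{L^2}\le Cs/n$. Thus
$$|\mathbb E X_1^\top\Gamma D_1|\le Cn^{-2}\sum_ss\kappa^s\le Cn^{-2}.$$
Using also $\mathbb EX_1=0$ and $\|D_1\|_{L^2}\le C/n$, we get
$$n\,\mathbb E|w-\theta+\hat\theta|_\Gamma^2\le\operatorname{tr}(\Gamma S)+C(n^{-1}+n\eta^2).$$
The eigenvalues of $\Gamma S$ are $1+O(\eta)$, so $\operatorname{tr}(\Gamma S)-p-\log\det(\Gamma S)\le C\eta^2$. Hence
$$I_2\le\frac p2\log\Big(1+\frac Tn\Big)+C(n^{-1}+n\eta^2).$$
Adding the bounds on $I_1$ and $I_2$ proves (10). ∎

### B.3 Proof of Proposition 4.2

(a) Put $m=\lfloor T/2\rfloor$. Let $z$ be a unit eigenvector for $\lambda_m$, extended by zeros. Take $s_t=(t,\sum_{j<t}z_ja_j)$ and $\pi_E=0$. Let $\Pi$ consist of the policies with commands $x\sqrt Tz_t$, for $|x|\le\varepsilon$. Both $\|\pi_E-\pi\|_2$ and $\varepsilon(\pi)$ equal $|x|$, so $\nu=1$.

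Give reward $1$ at each time $t>m$ if $\sum_jz_ja_j\le0$, and reward $0$ otherwise. With $\Phi$ the standard normal distribution function, the policy $x=\varepsilon$ has gap
$$(T-m)\Big(\Phi\big(\varepsilon\sqrt{T/\lambda_m}\big)-\tfrac12\Big).$$
The claim follows from $\Phi(y)-\frac12\ge\frac13\min\{1,y\}$ for $y\ge0$.

(b) Estimates of this kind are classical (Parter, 1961), and we include the short argument. By Fact 2.3, $\Theta(z)=\prod_{j<k}(1-\omega_jz)$ with $|\omega_j|\le1$. Unit variance forces $\Lambda\ge4^{-(k-1)}$.

The covariance dominates $\Lambda AA^\top$, where $A$ is the $m\times m$ lower triangular Toeplitz matrix of $\Theta$. Each of the $k-1$ factors of $A$ has an inverse of operator norm at most $m$. This gives the general lower bound. For the moving average, $\Theta(z)^{-1}=(1-z)/(1-z^k)$ has coefficients in $\{0,\pm1\}$, so $\lambda_m\ge1/(km^2)$.

Conversely, suppose that $\Theta$ has a zero of order $l$ at a point $\omega$ of the unit circle. Take $x_t=\omega^t\chi(t/(m+1))$, where $\chi$ is a fixed smooth bump supported in $(0,1)$. Then $|x|^2$ has order $m$. The $l$-th differences of $\chi(t/(m+1))$ are $O(m^{-l})$, so
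$$\mathbb E\Big|\sum_tx_tu_t\Big|^2=\Lambda\sum_s\Big|\sum_{j=0}^{k-1}\Theta_jx_{s+j}\Big|^2=O(m^{1-2l}),\qquad\Theta_0=1.$$
Hence $\lambda_m=O(m^{-2l})$. The two examples have $l=k-1$ and $l=1$. ∎

### B.4 Upper Bounds on the Imitation Gap

**Proof of Theorem 4.4.** Fix $W$. The command of the expert, or of a deterministic policy $\pi$, is then a function of the earlier actions. By Fubini's theorem, the triangular bijection $a\mapsto a-\pi$ preserves Lebesgue measure. So the actions have conditional density $q_W(a-\pi)$.

Let $V=-\log q_W$ and $\Delta_t=\pi_E(s_t,u_t^o)-\pi(h_t)$. Under $P_E$, the variable $\Delta_t$ is a function of $(W,u_{<t})$. Smoothness gives
$$\log\frac{dP_E}{dP_\pi}=V(U+\Delta)-V(U)\le\sum_t\langle\nabla_tV(U),\Delta_t\rangle+2c^2|\Delta|^2.$$

Smoothness also gives $q_W(x+y)\ge q_W(x)\exp(-\langle\nabla V(x),y\rangle-2c^2|y|^2)$. Take $y$ supported on block $t$ and integrate over $x_t,\dots,x_T$. This yields
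$$\mathbb E\big[e^{-\langle\nabla_tV(U),y\rangle}\mid W,u_{<t}\big]\le e^{2c^2|y|^2}\quad\text{for all }y\in\mathbb R^d.$$
Thus $\nabla_tV(U)$ is square integrable, and letting $y\to0$ shows that its conditional mean is zero. The linear terms above therefore have mean zero, and
$$\mathrm{KL}(P_E\|P_\pi)\le2c^2T\|\pi_E-\pi\|_2^2.\tag{13}$$
Pinsker's inequality gives $\mathrm{TV}(P_E,P_\pi)\le c\sqrt T\|\pi_E-\pi\|_2$. Now apply (3) and (4). ∎

**Proof of Theorem 4.5.** The noise is $c$-smooth with $4c^2=1/\lambda$, so Theorem 4.4 covers $\eta\le1/T$. For $\eta>1/T$ we have $\sqrt\eta+\eta\sqrt{\log T}\le2\sqrt T\eta$. It therefore suffices to prove
$$\mathrm{TV}(P_E,P_{\pi_{\rm NC}})\le C\big(\sqrt\eta+\eta\sqrt{\log T}+\sqrt T\alpha\big).\tag{14}$$
We may assume that $\eta$ and $\sqrt T\alpha$ are below a small constant. With $\ell=\log(|\Pi_0|NT/\zeta)$, we have $\ell/N\le\eta$ and $\sqrt{\ell/(NT)}\le\eta$.

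*Step 1: locating the noise.* The residuals in line 2 are $\hat u_t=u_t+\Delta_t$, with $\|\Delta\|_2\le\eta$. A group has $N'\ge N/(C\ell)$ trajectories, and it estimates $R_j$ by the average of the products $\hat u_{t+j}\hat u_t^\top$.

The products $u_{t+j}u_t^\top$ are independent at lags of $2k$ or more, so their average has expected error at most $C(N'T)^{-1/2}\le C\eta$. By Cauchy–Schwarz, the terms involving $\Delta$ add at most $C\eta$.

By Markov's inequality, each group has error at most $C\eta$ at all lags with probability at least $3/4$. By Hoeffding's inequality, the medians have error at most $C\eta$ with probability at least $1-\zeta/2$. On this event, for large enough $C_1$, the set $\mathcal G$ contains the net point nearest to $\vartheta$. By Section B.1, all of $\mathcal G$ lies within $C\eta$ of $\vartheta$.

*Step 2: fitting the trajectory law.* Let $\pi^*\in\Pi_0$ attain $\alpha$. Put $P^*=P_{\pi^*,\vartheta}$ and $\hat P=P_{\hat\pi,\hat\vartheta}$. By (13), $H(P_E,P^*)\le C\sqrt T\alpha$. By (6), some candidate is within $CN^{-1/2}$ of $P^*$.

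Apply Fact 2.1 to the observed trajectories, conditionally on the first half of the data. With probability at least $1-\zeta/2$, the triangle inequality gives
$$H(P^*,\hat P)\le C(\sqrt T\alpha+\sqrt\eta)\tag{15}$$
for the laws of the observed trajectory. The likelihood ratio of $P^*$ and $\hat P$ is a function of that trajectory. So (15) also holds for the full laws, which include $W$. We may assume that its right side is at most $1$.

*Step 3: the innovation covariance.* Given $(W,a_{<t})$, the action $a_t$ is Gaussian under both $P^*$ and $\hat P$. Its covariances $v_t=v_t(\vartheta)$ and $\hat v_t=v_t(\hat\vartheta)$ are deterministic. Whatever the means, the Hellinger affinity of these two Gaussians is at most
$$\frac{(\det v_t\det\hat v_t)^{1/4}}{\det((v_t+\hat v_t)/2)^{1/2}}\le\exp\big(-|v_t-\hat v_t|^2/C\big),$$
by strong concavity of $\log\det$ on bounded sets of positive definite matrices. Integrating out $a_T,\dots,a_1$ in turn gives
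$$1-\tfrac12H^2(P^*,\hat P)\le\exp\Big(-\sum_t|v_t-\hat v_t|^2/C\Big).$$
Hence $\sum_t|v_t-\hat v_t|^2\le CH^2(P^*,\hat P)$. Keep the terms with $t>T/2$, and use (9) and $\kappa^{T/2}\le C/T\le C\eta$. This gives
$$\sqrt T\,|\Lambda-\hat\Lambda|\le C(\sqrt T\alpha+\sqrt\eta).$$
The laws $Q_{(\hat\theta,\Lambda)}$ and $Q_{\hat\vartheta}$ are images of $T+k-1$ independent innovations under the same map. So their TV distance is also at most $C(\sqrt T\alpha+\sqrt\eta)$.

*Step 4: deployment.* Running $\pi_{\rm NC}$ is the same as running $\hat\pi$ under the noise $U+b$, which is independent of $W$. Lemma 4.1, with Steps 1 and 3, gives
$$\mathrm{TV}(P_{\pi_{\rm NC}},\hat P)\le\mathrm{TV}\big(\mathrm{Law}(U+b),Q_{\hat\vartheta}\big)\le C\big(\sqrt\eta+\eta\sqrt{\log T}+\sqrt T\alpha\big).$$
Together with Step 2, this proves (14). ∎

### B.5 Proof of Corollary 4.6

Constants may now depend on $B$, and we may assume $\nu\beta\le1$. On half of the data, run the $\rho$-estimator over $\Pi$ and the whole net. By Fact 2.1 and (6), with probability at least $1-\zeta/2$ it returns $P'=P_{\pi,\vartheta'}$ with $H:=H(P_E,P')\le C\beta$. We show that $\varepsilon(\pi)\le CH$.

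Fix $t$, and put $z=a_t-\pi(h_t)$ and $g=\mathbb E_{P_E}[z\mid h_{t-k}]$. Choose a version with $|g|\le\sqrt B$ everywhere. Under $P'$, the variable $z$ is the noise $u_t$, which is centred and independent of $h_{t-k}$. Under both laws, $\mathbb E[|z|^2\mid h_{t-k}]\le C$. By Cauchy–Schwarz,
$$\|g\|_{L^2(P_E)}^2=\mathbb E_{P_E}\langle g,z\rangle-\mathbb E_{P'}\langle g,z\rangle\le CH\big(\|g\|_{L^2(P_E)}+\|g\|_{L^2(P')}\big).$$
Also $\|g\|_{L^2(P')}\le\|g\|_{L^2(P_E)}+\sqrt BH$. Hence $\|g\|_{L^2(P_E)}\le CH$ for every $t$, as claimed.

Now apply Theorem 4.5 to the other half of the data, with $\hat\pi_h=\pi$, $\Pi_0=\Pi$, $\eta=C\nu\beta$ and failure probability $\zeta/2$. Here $\alpha=0$. ∎

### B.6 Lower Bounds on the Imitation Gap

Constants in this section are universal. For $\eta\le1/10$ and a sign $\sigma$, consider the noise $u_t=\xi_t+\sigma\eta\xi_{t-1}$ with standard normal $\xi_t$. Its spectral density lies in $[0.81,1.21]$.

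Put $v_1=1+\eta^2$ and $v_t=1+\eta^2-\eta^2/v_{t-1}$, so that $1\le v_t\le1.01$. Comparing covariances, we may write
$$u_1=\iota_1,\qquad u_t=\iota_t+\sigma\eta\,\iota_{t-1}/v_{t-1},\tag{16}$$
where the $\iota_t\sim\mathcal N(0,v_t)$ are independent. The law of $\iota$ does not depend on $\sigma$. The next lemma limits how well a controller can reproduce it without knowing $\sigma$.

**Lemma B.1.** There are $\eta_*\in(0,1/10]$ and $c_*>0$ with the following property. For $\eta\le\eta_*$ and $2\le n\le1/\eta$, there are three pairs $(\sigma_i,G_i)$, with $G_i:\mathbb R^n\to[0,1]$, such that every rule $a_t=u_t+b_t(\text{seed},u_{<t})$ satisfies
$$\mathbb E\,G_i(\iota)-\mathbb E_{\sigma_i}G_i(a)\ge c_*\eta\sqrt n\quad\text{for some }i.$$

*Proof.* Put $s=\eta\sqrt n$, so that $s^2\le\eta$ and $s\le n^{-1/2}$. Under $\sigma=+$, write
$$x_t:=a_t/\sqrt{v_t}=\mu_t+\iota_t/\sqrt{v_t},\qquad\mu_t=(b_t+u_t-\iota_t)/\sqrt{v_t}.$$
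The drift $\mu_t$ is determined by the seed and the past. Let $E=\mathbb E_+\min\{1,|\mu|^2\}$. We show that a small $E$ leaves the correlation visible, while a large $E$ inflates the energy of the actions.

*Small drift.* The covariances $\Sigma_\pm$ of $u=(u_1,\dots,u_n)$ satisfy $2s\le|\Sigma_+-\Sigma_-|\le3s$. By Fact 2.2, some set $A$ has probability at least $c_1s$ larger under $\mathcal N(0,\Sigma_++I)$ than under $\mathcal N(0,\Sigma_-+I)$.

Let $G(z)=\mathbb P(z+g\in A)$, where $g$ is standard normal in $\mathbb R^n$. Then $G$ is $1$-Lipschitz and $\mathbb E_+G(u)-\mathbb E_-G(u)\ge c_1s$.

Let $L$ be the likelihood ratio of $u$ under $-$ against $+$, and let $l_j$ be the eigenvalues of $\Sigma_+^{-1}\Sigma_--I$. For small $\eta_*$,
$$\mathbb E_+(L-1)^2=\prod_j(1-l_j^2)^{-1/2}-1\le C_2^2s^2.$$
Under $+$ we have $|b|^2\le3|\mu|^2+2\eta^2|\iota|^2$, so $\mathbb E_+\min\{1,|b|^2\}\le3E+3\eta$. Since $|G(a)-G(u)|\le\min\{1,|b|\}$, Cauchy–Schwarz gives
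$$\mathbb E_+G(a)-\mathbb E_-G(a)\ge c_1s-C_2s\sqrt{3E+3\eta}.$$

Fix $E_0>0$ with $C_2\sqrt{6E_0}\le c_1/2$, and take $\eta_*\le E_0$. If $E\le E_0$, the right side is at least $c_1s/2$. One of the pairs $(+,1-G)$ and $(-,G)$ then satisfies the claim.

*Large drift.* Suppose $E>E_0$, and work under $\sigma=+$. Given the seed and the past, $x_t^2$ is noncentral chi-squared and stochastically dominates $\chi_1^2$. The conditional quantile transform therefore yields i.i.d. $\chi^2_1$ variables $Y_t\le x_t^2$. Put $\Delta_t=x_t^2-Y_t$ and $\Delta=\sum_t\Delta_t$.

Since $1-e^{-\Delta_t/2}\ge e^{-Y_t/2}-e^{-x_t^2/2}$,
$$\mathbb E[e^{-\Delta_t/2}\mid\text{seed, past}]\le1-\frac{1-e^{-\mu_t^2/4}}{\sqrt2}\le e^{-\min\{1,\mu_t^2\}/7}.$$
Iterating this inequality gives
$$1\ge\mathbb E\,e^{-\Delta/2+\min\{1,|\mu|^2\}/7}\ge\mathbb E\Big[\big(1-\min\{1,\Delta\}\big)\big(1+\tfrac17\min\{1,|\mu|^2\}\big)\Big].$$
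It follows that $\mathbb E\min\{1,\Delta\}\ge E_0/8$.

Put $w=\sqrt{32/E_0}$. Let $\psi$ rise linearly from $0$ at $n-w\sqrt n$ to $1$ at $n+w\sqrt n+1$, and be constant outside that interval. Set $G'(a)=\psi(\sum_ta_t^2/v_t)$.

By Chebyshev's inequality, $Y=\sum_tY_t$ lies within $w\sqrt n$ of $n$ except with probability $E_0/16$. Since $\psi$ is nondecreasing and $\Delta\ge0$,
$$\mathbb E_+G'(a)-\mathbb E\,G'(\iota)=\mathbb E[\psi(Y+\Delta)-\psi(Y)]\ge\frac{E_0/16}{2w\sqrt n+1}.$$
As $s\le n^{-1/2}$, the pair $(+,1-G')$ satisfies the claim. ∎

**Proof of Theorem 4.7.** We make $\sigma$ identifiable only through rare contexts. Such contexts are used by Rajaraman et al. (2020), and the way we hide a bit among them is the coset coding of Ozarow and Wyner (1984). Put
$$D=\min\{N,\lfloor\log_2M\rfloor\},\qquad\eta=\min\Big\{\eta_*,\ \frac\nu{120}\sqrt{D/N}\Big\},\qquad n=\lfloor\min\{T/2,1/\eta\}\rfloor.$$

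*The code.* At most $2^{0.47D}$ words of $\mathbb F_2^D$ have weight below $D/10$. Let $\mathcal C$ be a maximal subspace containing no such nonzero word. By maximality, every word is at distance below $D/10$ from $\mathcal C$, so $|\mathcal C|\ge2^{0.53D}$.

The dual $\mathcal C_+=\mathcal C^\perp$ thus has at most $2^{0.47D}$ words. Since $2^{0.94D}<2^D$, it has a coset $\mathcal C_-$ at distance at least $D/10$ from it. For a uniform word of either coset, any set of fewer than $D/10$ coordinates is uniformly distributed, because no nonzero word of $\mathcal C$ is supported on that set.

*The problems.* An episode draws a context $x\in\{0,\dots,D\}$, where each nonzero value has probability $1/(100N)$. The state is $s_t=(t,x,a_1,\dots,a_{t-1})$. For $y\in\mathcal C_\sigma$, read its entries as real numbers, put $y_0=0$, and define
$$\pi^{\sigma,y}(h_1)=y_x,\qquad\pi^{\sigma,y}(h_t)=y_x-\sigma\eta\,(a_{t-1}-y_x)/v_{t-1}.$$
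These policies form $\Pi$, and $|\Pi|\le2^D\le M$. In problem $(\sigma,y)$, the expert is $\pi^{\sigma,y}$ and the noise is (16). By induction, the demonstrated actions are $a_t=y_x+\iota_t$.

*Ill-posedness.* Along demonstrations, for $t\ge2$,
$$\pi^{\sigma,y}-\pi^{\sigma',y'}=(y_x-y'_x)\Big(1+\frac{\sigma'\eta}{v_{t-1}}\Big)+(\sigma'-\sigma)\frac{\eta\,\iota_{t-1}}{v_{t-1}}.$$
For $t>k$, the first term is determined by $h_{t-k}$. The second is centred and independent of $(x,h_{t-k})$. With $\omega=\mathbb P(y_x\ne y_x')$, we get
$$\|\pi^{\sigma,y}-\pi^{\sigma',y'}\|_2^2\le1.21\,\omega+4\eta^2\mathbb 1\{\sigma\ne\sigma'\},\qquad\varepsilon(\pi^{\sigma',y'})^2\ge\tfrac34\cdot0.81\,\omega.$$
If $\sigma\ne\sigma'$, then $\omega\ge D/(1000N)$. In all cases the ratio is at most $2+\nu^2/2\le\nu^2$. The moment condition holds with $B=2$. So every problem lies in $\mathcal M(\Pi,\nu)$.

*Conclusion.* Draw $y$ uniformly from $\mathcal C_\sigma$. By Markov's inequality, with probability at least $0.9$ fewer than $D/10$ demonstrations have a nonzero context. Restricted to this event, the data have the same law for both signs.

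In context $0$, any returned imitator is a rule as in Lemma B.1, so it satisfies the lemma's inequality for some $i$. Hence, for one fixed $i$, it does so with probability at least $0.3$ when $\sigma=\sigma_i$. The same is then true for some fixed $y\in\mathcal C_{\sigma_i}$.

Give that problem the reward $\mathbb 1\{x=0,\ t>n\}\,G_i(a_1,\dots,a_n)$. The gap is at least
$$0.99\,(T-n)\,c_*\eta\sqrt n\ \ge\ \tfrac{c_*}4\,T\min\{\sqrt T\eta,\sqrt\eta\}.$$
Finally, $\eta$ is at least a constant multiple of $\min\{1,\nu\beta_0\}$. ∎

**Proof of Remark 4.8.** Use the same problems with $n=\lfloor T/2\rfloor$. For a deterministic imitator, $u\mapsto a$ is a bijection. By Fact 2.2, its action laws under the two signs are at TV distance at least of order $\min\{1,\sqrt T\eta\}$. One of them is at least half that far from the law of $\iota$, and an indicator reward detects this. The argument above then gives the first claim with probability at least $0.45$.

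For the second claim, take standard white noise, independent fair signs $u^o_t$, the expert $\pi_E=\alpha u_t^o$, and $\Pi_0=\{0\}$. Let the state count the times up to $n$ at which $\operatorname{sign}(a_t)=u_t^o$. This count is $\mathrm{Bin}(n,\Phi(\alpha))$ for the expert and $\mathrm{Bin}(n,1/2)$ for every imitator. The two laws are at TV distance of order $\min\{1,\alpha\sqrt n\}$. Rewarding the optimal test at each time after $n$ proves the claim. ∎
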